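# Differentially Private Query Release and the Size of the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ individuals holds a vector in the unit ball of $\ell_2(X)$. We wish to publish, with $(\varepsilon,\delta)$ differential privacy, a vector of $\ell_2(X)$ that approximates their mean in any one fixed direction with probability $1-\beta$. For finite $X$, the Gaussian mechanism has error $\tilde O(1/\varepsilon n)$ regardless of $|X|$. We determine the optimal error for every infinite $X$, assuming $\varepsilon\le 1$, $\delta\le 1/(2400n^2)$ and $\beta\le 1/4$. If $|X|=\aleph_k$, then up to factors polylogarithmic in $n$, $1/\delta$ and $1/\beta$, it is
$$\min\left\{1,\ \frac1{\sqrt{\varepsilon n}}+\frac{\sqrt{\min\{k,1/\beta\}}}{\varepsilon n}\right\}.$$
If $|X|\ge\aleph_\omega$, the same formula holds with $k=\infty$, and no sample size makes the worst-case fourth moment of the error small. It follows that the existence of a private mechanism on $\ell_2(\mathbb R)$ with small fourth-moment error is independent of ZFC, provided ZFC is consistent.

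The proofs go through the *truncation problem*, which asks for a finite set of coordinates, of any size, outside which the mean is small. Like the undominated point problem of Bun, Nissim, Stemmer and Vadhan (FOCS '15), it is trivial for finite $X$. For constant accuracy, we show that it can be solved privately exactly when $|X|<\aleph_\omega$.

## 1 Introduction

Some tasks that are easy without privacy become impossible under differential privacy [DMNS06] once the data universe is infinite. Bun, Nissim, Stemmer and Vadhan [BNSV15] found two ways for this to happen. Releasing threshold functions over a finite universe $X$ needs $\Omega(\log^*|X|)$ samples, so infinite universes inherit impossibility from their finite parts. That bound is now known to be nearly tight [CLNSS23]. Their second example is the *undominated point problem*, which asks for a natural number at least as large as the smallest input. It is trivial on every finite part of $\mathbb N$ and impossible on $\mathbb N$, and the hard inputs must be chosen after the mechanism is fixed.

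We study how far such mechanism-dependent lower bounds extend. Every impossibility result in [BNSV15] already holds on a countable part of the universe, and one might expect larger infinities to bring nothing new. We show otherwise for the task solved by the Gaussian mechanism. Its error is bounded independently of the dimension in finite dimension, and jumps polynomially at $\aleph_0$. At high confidence, it then keeps growing along $\aleph_1,\aleph_2,\dots$. We give mechanisms that match these lower bounds up to logarithmic factors.

### 1.1 Differential Privacy

A database is a tuple of $n$ rows. Two databases are *neighbors* if they differ in a single row.

**Definition 1.1.** A randomized map $M$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

Our theorems cover $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/(2400n^2)$. In this introduction we take $\varepsilon=1$ and $\delta=1/(2400n^2)$, and a tilde hides factors polylogarithmic in $n$ and $1/\beta$. Mechanisms need not be computable.

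### 1.2 Private Query Release

Let $X$ be a set of *keys*. Each row assigns real weights to keys and has Euclidean norm at most 1. There is no bound on how many keys it uses. A *query* is a vector $q$ of norm at most 1, and its answer is $\langle q,\mu_D\rangle$, where $\mu_D$ is the mean of the rows. This is the setting of histograms with $\ell_2$-bounded contributions. It also covers the mean in any real Hilbert space, with $X$ an orthonormal basis.

A *release mechanism* publishes a vector $y\in\ell_2(X)$, and $q$ is answered by $\langle q,y\rangle$. It has error $\alpha$ at confidence $1-\beta$ if, for each database and each query, the answer is within $\alpha$ of the truth with probability at least $1-\beta$. Publishing zero gives error 1.

For finite $X$, independent Gaussian noise on each key gives error $\tilde O(1/n)$. For infinite $X$ that noise is not square-summable, and the question is what can replace it. Recall that $\aleph_0<\aleph_1<\cdots$ are the first infinite cardinals and that $\aleph_\omega$ is their supremum. Put $k(X)=k$ if $|X|=\aleph_k$ with $k$ finite, and $k(X)=\infty$ if $|X|\ge\aleph_\omega$.

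**Theorem 1.2.** For every infinite $X$ and every $0<\beta\le1/4$, the optimal error of a private release mechanism is
$$\tilde\Theta\left(\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{\min\{k(X),1/\beta\}}}{n}\right\}\right).$$

At high confidence, the second term is $\sqrt k/n$. This is the familiar cost of privately answering $k$ counting queries, except that $k$ now counts the infinite cardinals below $|X|$.

The effect is sharpest for moments. Define the *$p$-th moment error* of a mechanism as the supremum, over databases and queries, of $(\mathbb E|\langle q,y-\mu_D\rangle|^p)^{1/p}$.

**Theorem 1.3.** For every $X$, second moment error $\tilde O(1/\sqrt n)$ is achievable privately. For each fixed $p>2$, the optimal $p$-th moment error tends to 0 as $n\to\infty$ if $|X|<\aleph_\omega$. It is at least $1/8$ for every $n$ if $|X|\ge\aleph_\omega$.

The axioms of set theory do not decide which case contains the real numbers.

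**Theorem 1.4.** If ZFC is consistent, then it neither proves nor refutes the following statement: for some $n$, there is a private release mechanism on $\ell_2(\mathbb R)$ with fourth moment error at most $1/8$.

These theorems require the output to be a vector in the space, much as the learning lower bound of [BNSV15] requires a proper learner. Section 5 discusses this restriction.

### 1.3 Techniques

To use the Gaussian mechanism, it is enough to find privately a finite set $Y\subseteq X$ outside which $\mu_D$ has small norm. The size of $Y$ is irrelevant. We call this the *truncation problem*.

**Theorem 1.5.** For every infinite $X$, the optimal error of private truncation at confidence $3/4$ is $\tilde\Theta(\min\{1,\ 1/\sqrt n+\sqrt{k(X)}/n\})$.

Thus truncation is impossible over $\aleph_\omega$ keys. Yet any countable family of possible rows uses only countably many keys, and on that family a constant number of samples gives constant error. No argument confined to a countable part of the universe can prove this impossibility.

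For the lower bound, we fix a mechanism and apply Kuratowski's free set theorem [Kur51]. This yields $k$ objects, none of which the mechanism can mention after seeing only the others. That property is a marking assumption, so a fingerprinting argument shows that the mechanism mentions only $\tilde O(n^2)$ of them. We label keys by small sets of these objects, which makes the output sparse on a much larger set of keys. Finally, a sparse vector that correlates with a flat one has large entries, and these produce heavy-tailed errors.

For the upper bound, we give a private Poisson sampler that selects keys at a rate roughly proportional to $\mu_D(x)^2$. It does not limit the number of keys per individual. A compression scheme then enlarges the sample to a finite set carrying almost all of the mean. For $X=\mathbb N$, this just means keeping every key up to the largest one sampled.

### 1.4 Related Work

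The closest works are [BNSV15, Section 7] and that of Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [BHMSY19]. The latter showed that learning a finite set of large probability, without privacy, is possible exactly when the domain has size below $\aleph_\omega$. We use their compression scheme, and the idea of linking this threshold to a statistical task is theirs. Our tasks are trivial without privacy for every $X$, so here the dependence on set theory is caused by privacy. We know of no earlier result of this kind. In contrast, private PAC learnability of binary concept classes is determined by their finite restrictions, through the Littlestone dimension [ALMM19, ABLMM22].

Work on private functional data adds a Gaussian process and needs smoothness of the released function relative to that process [HRW13, MRS19]. Reimherr and Awan [RA19] ruled out pure privacy for elliptical noise of infinite rank. Our upper bounds assume no smoothness, and our lower bounds allow any form of noise. Recent results on dimension-free mean estimation [DJYZZ24, GLSUZ26] concern error in norm under distributional assumptions.

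Mechanisms for unknown domains [KKMN09, GGKSSY20, DJR26] publish only keys that occur in the data, and sparse outputs are known to cost accuracy for histograms [BV18]. Our lower bounds assume neither property. They derive sparsity from the cardinality of $X$.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$ and $L=\ln(1/\delta)$. Let $B_X$ be the unit ball of $\ell_2(X)$, and let $e_x$ be the basis vector of key $x$. The vector $v|_Y$ agrees with $v$ on $Y$ and is zero elsewhere. For $D=(v_1,\dots,v_n)\in B_X^n$, let $\mu_D=\frac1n\sum_iv_i$. Unless a statement gives its own ranges, we assume
$$n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le\frac1{2400n^2},\qquad 0<\beta\le\frac14 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Our lower bounds need only that, for each fixed database, each coordinate of the output is a random variable.

### 2.1 Differential Privacy

We use three standard facts [DR14].

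- **Composition.** Running an $(\varepsilon_1,\delta_1)$-private mechanism and then an adaptively chosen $(\varepsilon_2,\delta_2)$-private one is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-private.
- **Group privacy.** An $(\varepsilon,\delta)$-private mechanism is $(g\varepsilon,ge^{g\varepsilon}\delta)$-private with respect to changing $g$ rows.
- **Gaussian mechanism.** Let $\varepsilon<1$, and suppose a function into $\mathbb R^d$ moves by at most $\Delta$ in $\ell_2$ between neighbors. Adding independent centered Gaussians with standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-private.

### 2.2 Free Sets and Compression

The next two lemmas are known. We include their short proofs.

**Lemma 2.1 ([Kur51]).** Let $|\mathcal U|=\aleph_k$, and let $f$ map finite subsets of $\mathcal U$ to countable subsets. Then some $U\subseteq\mathcal U$ with $|U|=k$ satisfies $u\notin f(U\setminus\{u\})$ for all $u\in U$.

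*Proof.* For $k=0$ take $U=\emptyset$. For $k\ge1$, fix $\mathcal U'\subset\mathcal U$ of size $\aleph_{k-1}$. The union of $\mathcal U'$ and all sets $f(V)$ with $V\subset\mathcal U'$ finite has size $\aleph_{k-1}$, so some $u$ lies outside it. Apply the induction hypothesis to $V\mapsto f(V\cup\{u\})\cap\mathcal U'$, and add $u$ to the resulting set. ∎

**Lemma 2.2 ([BHMSY19]).** If $|X|\le\aleph_k$, there is a map $\Gamma$ from subsets of $X$ of size at most $k+1$ to finite subsets of $X$ with the following property. Every finite $S\subseteq X$ has a subset $W$ with $|W|\le k+1$ and $S\subseteq\Gamma(W)$.

*Proof.* Start the induction at $k=-1$, meaning that $X$ is finite, with $\Gamma(\emptyset)=X$. For $k\ge0$, well-order $X$ so that each set $\{x:x<z\}$ has size less than $\aleph_k$. By induction that set has a map $\Gamma_z$ for $k-1$. Put $\Gamma(\emptyset)=\emptyset$, and $\Gamma(W)=\{z\}\cup\Gamma_z(W\setminus\{z\})$ where $z=\max W$. Given a nonempty $S$, let $W$ consist of $z=\max S$ and the subset that $\Gamma_z$ provides for $S\setminus\{z\}$. ∎

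## 3 The Truncation Problem

### 3.1 Definition

**Definition 3.1.** A mechanism solves the *truncation problem* on $X$ with $(\alpha,\beta)$-accuracy if, on every $D\in B_X^n$, it outputs a finite set $Y\subseteq X$ such that
$$\Pr\big[\,\|\mu_D|_{X\setminus Y}\|\le\alpha\,\big]\ge1-\beta .$$

We identify $Y$ with its indicator vector, which lies in $\ell_2(X)$.

### 3.2 Lower Bound

**Theorem 3.2.** Let $X$ be infinite. If an $(\varepsilon,\delta)$-private mechanism solves the truncation problem on $X$ with $(\alpha,\beta)$-accuracy, then
$$\alpha=\Omega\left(\min\left\{1,\ \sqrt{\frac L{\varepsilon n}}+\frac{\sqrt{k(X)}}{\varepsilon n\ln n}\right\}\right).$$
If $|X|\ge\aleph_\omega$, then $\alpha>1/4$.

The first term comes from the undominated point problem. We need a version of the impossibility result of [BNSV15] that allows a large privacy parameter. We prove it by the Ramsey method of [ALMM19].

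**Lemma 3.3.** If $A:\mathbb N^m\to\mathbb N$ is $(\varepsilon_0,\delta_0)$-private for some finite $\varepsilon_0$, then
$$\inf_{z_1<\dots<z_m}\Pr[A(z)\ge z_1]\le m\delta_0 .$$

*Proof.* Fix $\gamma>0$. Color each set $\{y_0<\dots<y_m\}$ by the $m+1$ numbers $\Pr[A((y_j)_{j\ne i})\ge y_i]$, rounded down to multiples of $\gamma$. Ramsey's theorem gives an infinite $H\subseteq\mathbb N$ whose subsets of size $m+1$ all have one color $(p_0,\dots,p_m)$. Thus, if $z$ is an increasing $m$-tuple from $H$ and $y\in H\setminus z$ exceeds exactly $i$ of its entries, then
$$p_i\le\Pr[A(z)\ge y]\le p_i+\gamma .$$
Letting $y\to\infty$ shows that $p_m=0$.

For $i\in[m]$, choose elements of $H$ in the order $\dots<z_{i-1}<y<z_i<y'<z_i'<z_{i+1}<\cdots$. On input $z$, the output lies in $[y,y')$ with probability at least $p_{i-1}-p_i-\gamma$. After replacing $z_i$ by $z_i'$, it does so with probability at most $\gamma$. Hence $p_{i-1}-p_i\le(1+e^{\varepsilon_0})\gamma+\delta_0$, and summing gives $p_0\le m\delta_0+m(1+e^{\varepsilon_0})\gamma$.

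If $z_1>\min H$, then $\Pr[A(z)\ge z_1]\le p_0+\gamma$. Since $\gamma$ was arbitrary, the lemma follows. ∎

The second term uses fingerprinting, as in [BUV14]. The next distribution is a discrete form of Tardos's arcsine distribution [Tar08], padded with all-ones columns as in [PTU24]. Its scores sum to exactly 1 on every nonzero column.

**Lemma 3.4.** For every $n\ge1$ and $0<\rho\le1$, there are a distribution on $b\in\{0,1\}^n$ and functions $\xi_1(b),\dots,\xi_n(b)$ such that:

1. $\Pr[b=1^n]\ge1-\rho$.
2. $\sum_i\xi_i(b)=1$ whenever $b\ne0^n$.
3. $\mathbb E[\xi_i\mid b_{-i}]=0$, $\ \mathbb E[\xi_i^2\mid b_{-i}]\le25/\rho^2$, and $|\xi_i|\le6\sqrt n/\rho$.

*Proof.* For $0\le c<n$, let $P(c)=\rho/\big(4\sqrt{(c+1)(n-c)}\big)$. These numbers sum to at most
$$\frac\rho4\int_0^n\frac{dx}{\sqrt{x(n-x)}}=\frac{\pi\rho}4<\rho .$$
Let $P(n)$ be the remaining probability, and let $Q(c)=\sum_{c'\ge c}P(c')$, with $Q(n+1)=0$. Draw $c$ from $P$, and then draw $b$ uniformly among strings of weight $c$. This gives item 1.

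When $b_{-i}$ has weight $j$, set $\xi_i=\xi_j^+$ if $b_i=1$ and $\xi_i=-\xi_j^-$ otherwise, where
$$\xi_j^+=\frac{Q(j+1)}{(j+1)P(j+1)},\qquad \xi_j^-=\frac{Q(j+1)}{(n-j)P(j)} .$$
If $b$ has weight $c\ge1$, the scores sum to $(Q(c)-Q(c+1))/P(c)=1$. This is item 2.

Given $b_{-i}$, the odds of $b_i=1$ against $b_i=0$ are $(j+1)P(j+1)$ to $(n-j)P(j)$. So $\xi_i$ has conditional mean 0 and conditional variance $\xi_j^+\xi_j^-$. Using $Q\le1$, and separately $\xi_{n-1}^+=1/n$, we get
$$\xi_j^+\le\frac6\rho\sqrt{\frac{n-j}{j+1}},\qquad \xi_j^-\le\frac4\rho\sqrt{\frac{j+1}{n-j}} .$$
Item 3 follows. ∎

For integers $N\ge K\ge1$, an *$(N,K,s)$-design in $[k]$* is a list $F_1,\dots,F_N$ of subsets of $[k]$, each of size at most $s$, such that any $K$ members of the list cover at least $K$ elements.

**Observation 3.5.** There is an $(N,K,1)$-design in $[N]$. There is also an $(N,K,s)$-design in $[2K]$ with $s=\lceil\log_2N\rceil+3$.

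*Proof.* For the first, take the singletons. For the second, form each $F_j$ from $s$ independent uniform draws. The probability that some $K$ of them lie inside one $K$-element set is at most $N^K2^{2K}2^{-sK}<1$. ∎

We now show that every private mechanism has sparse outputs on some dense inputs. For finite $J\subset X$, let $q_J=|J|^{-1/2}\sum_{x\in J}e_x$. Labeling points by finite sets before applying a free set theorem is a device that also appears in [GW11].

**Lemma 3.6 (Forced sparsity).** Let $n\ge1$ and $\varepsilon\le1$. Suppose that $|X|\ge\aleph_k$, that there is an $(N,K,s)$-design in $[k]$, and that
$$2400\,s\varepsilon n\le\sqrt K,\qquad 2400\,s\delta n^{3/2}\le1 .\tag{1}$$
Let $M:B_X^n\to\ell_2(X)$ be $(\varepsilon,\delta)$-private. Then there are a set $J$ of $N$ keys and a random database $D$, with rows supported on $J$ and entries in $\{0,N^{-1/2}\}$, such that with probability at least $3/4$ both of the following hold:

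- (a) $\langle q_J,\mu_D\rangle\ge1/2$.
- (b) $M(D)$ has fewer than $K$ nonzero coordinates in $J$.

*Proof.* **Choosing the keys.** Call a key $x$ *reachable* from $D$ if $y=M(D)$ has $y(x)\ne0$ with positive probability. Only countably many keys are reachable from a given $D$. Otherwise there would be $\gamma>0$ and distinct keys $x_1,x_2,\dots$ with $\Pr[|y(x_l)|>\gamma]>\gamma$ for all $l$. This is impossible because $y(x_l)\to0$ for every $y\in\ell_2(X)$.

Take a set $\mathcal U$ of size $\aleph_k$. Assign a distinct key $x(j,F)$ to each pair of an index $j\in[N]$ and a finite set $F\subset\mathcal U$. For finite $V\subset\mathcal U$, let $\mathcal B(V)$ be the set of databases in $B_X^n$ that have entries in $\{0,N^{-1/2}\}$ and use only keys $x(j,F)$ with $F\subseteq V$. This set is finite. Let $f(V)$ be the union of all $F$ for which some $x(j,F)$ is reachable from a member of $\mathcal B(V)$. Then $f(V)$ is countable.

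Let $U$ be the set given by Lemma 2.1, and identify it with $[k]$. Put $x_j=x(j,F_j)$, where $F_1,\dots,F_N$ is the design, and put $J=\{x_1,\dots,x_N\}$.

**The database.** For each $u\in U$, independently draw a column $b^u$ from Lemma 3.4 with $\rho=1/(16s)$. Define the rows by
$$v_i(x_j)=N^{-1/2}\prod_{u\in F_j}b_i^u .$$
The quantity $\langle q_J,\mu_D\rangle$ is at most 1 and has mean at least $1-s\rho=15/16$. By Markov's inequality, (a) fails with probability at most $1/8$.

For an output $y$, let $R(y)$ be the union of the sets $F_j$ with $y(x_j)\ne0$. If $b^u=0^n$, then $D\in\mathcal B(U\setminus\{u\})$. Since $u\notin f(U\setminus\{u\})$, no key $x_j$ with $u\in F_j$ is then reachable from $D$. Therefore, almost surely,
$$b^u\ne0^n\quad\text{for every }u\in R(M(D)).\tag{2}$$

**Tracing.** Let $\phi_u(y)=1/|R(y)|$ if $u\in R(y)$ and $|R(y)|\ge K$, and let $\phi_u(y)=0$ otherwise. Then $\sum_u\phi_u\le1$ and $\sum_u\phi_u^2\le1/K$. Define
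$$Z_i=\sum_u\phi_u(M(D))\,\xi_i(b^u).$$
By (2) and item 2 of Lemma 3.4, $\sum_iZ_i$ is almost surely the indicator of the event $|R(M(D))|\ge K$.

Form a neighbor $D'$ by independently resampling the bits $(b_i^u)_u$ from their conditional distribution given all other bits. Define $Z_i'$ like $Z_i$, using $M(D')$ but the original scores $\xi_i(b^u)$. Given the other individuals' bits and $M(D')$, these scores are independent and centered. Hence $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le5/(\rho\sqrt K)$.

Both variables are bounded in absolute value by $B=6\sqrt n/\rho$. Apply privacy for each fixed value of the original and resampled bits, and then average. For the positive and negative parts, this gives
$$\mathbb E(Z_i)_+\le e^\varepsilon\,\mathbb E(Z_i')_++\delta B,\qquad \mathbb E(Z_i)_-\ge e^{-\varepsilon}\,\mathbb E(Z_i')_--\delta B .$$
So $\mathbb EZ_i\le\sinh(\varepsilon)\,\mathbb E|Z_i'|+2\delta B$. Summing over $i$, and using $\sinh\varepsilon\le1.2\varepsilon$ and (1),
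$$\Pr\big[|R(M(D))|\ge K\big]\le\frac{96\,s\varepsilon n}{\sqrt K}+192\,s\delta n^{3/2}<\frac18 .$$
By the design property, (b) holds whenever $|R(M(D))|<K$. ∎

*Proof of Theorem 3.2.* **Step 1: the first term.** Let
$$\alpha_0=\tfrac16\min\big\{1,\sqrt{L/(\varepsilon n)}\big\},\qquad g=\min\{n,\lfloor L/(2\varepsilon)\rfloor\},\qquad m=\lfloor n/g\rfloor .$$
Assume $\mathbb N\subseteq X$. For $z\in\mathbb N^m$, let $D_z$ contain $g$ copies of each $e_{z_i}$, padded with zero rows. If the $z_i$ are distinct, then
$$\|\mu_{D_z}\|=g\sqrt m/n\ge\sqrt{g/(2n)}\ge2\alpha_0 .$$
By group privacy, any post-processing of the output on $D_z$ is $(g\varepsilon,\delta_0)$-private in $z$, where $m\delta_0=mge^{g\varepsilon}\delta\le n\sqrt\delta\le1/48$.

Suppose $\alpha<\alpha_0$. For increasing $z$, the output $Y$ contains some $z_i$ with probability at least $3/4$. Returning the largest element of $\{0\}\cup(Y\cap\mathbb N)$ contradicts Lemma 3.3. Hence $\alpha\ge\alpha_0$.

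**Step 2: the second term.** Let $r=\min\{k(X),n^4\}$. Since $\varepsilon n\ln n\le n^2$, it suffices to prove
$$\alpha=\Omega\left(\min\left\{1,\ \frac{\sqrt r}{\varepsilon n\ln n}\right\}\right).\tag{3}$$
If $n$ or $r$ is at most an absolute constant, then (3) follows from $\alpha\ge\alpha_0$. So assume that both are large and that $\alpha\le1/4$.

Let $n'=\lceil4\alpha n\rceil\le n$. Since $\alpha\ge\alpha_0\ge1/(6n)$, we have $n'\le10\alpha n$. Padding with zero rows gives an $(\varepsilon,\delta)$-private mechanism on $n'$ rows with $(1/4,\beta)$-accuracy. Set
$$K=\lfloor r/(2\cdot10^5)\rfloor,\qquad N=(72K)^2,$$
and take the design in $[2K]$ from Observation 3.5. It has $s=O(\ln n)$, and $|X|\ge\aleph_{2K}$. The second condition in (1) holds for $n'$, because $2400s\delta n^{3/2}\le s/\sqrt n\le1$.

Suppose the first condition also holds for $n'$. Then Lemma 3.6 applies. When (a) and (b) occur,
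$$\|\mu_D|_{X\setminus Y}\|\ge\langle q_J,\mu_D\rangle-\langle q_J,\mu_D|_Y\rangle\ge\frac12-\frac KN>\frac14 ,\tag{4}$$
which contradicts accuracy. Therefore $10\alpha n\ge n'>\sqrt K/(2400s\varepsilon)$, proving (3).

**Step 3: $|X|\ge\aleph_\omega$.** Apply Lemma 3.6 to the original mechanism with the singleton design, $K=(2400n)^2$ and $N=8K$. Then (4) holds with probability at least $3/4$, so $\alpha>1/4$. ∎

### 3.3 Upper Bound

**Theorem 3.7.** If $|X|\le\aleph_k$ with $k$ finite, there is an $(\varepsilon/2,\delta/2)$-private truncation mechanism that, for all $\beta\in(0,1)$ simultaneously, is $(\alpha,\beta)$-accurate with
$$\alpha=O\left(\frac L{\sqrt{\varepsilon n}}+\frac{\sqrt{L\,\big((k+1)\ln n+\ln(1/\beta)\big)}}{\varepsilon n}\right).$$

#### 3.3.1 The sampler

The sampler takes nonnegative rows and works for every $X$. Set
$$\sigma=\frac{\varepsilon}{48\sqrt L},\qquad \eta=\frac{\varepsilon}{240L},\qquad t=\left\lceil\frac{4L}\eta\right\rceil,\qquad w_r=\min\{1,\ \delta^2(1+\eta)^{r-1}\}.$$
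Then $t=O(L^2/\varepsilon)$, and $w_r=1$ for $r>t$. The weights discount the largest contributions to each key, so that a key held by one individual is almost never sampled. Geometric growth of this kind is familiar from private partition selection [DVGM22].

> **Algorithm Sample**
>
> **Input:** A database $D$ of nonnegative rows in $B_X$.
>
> 1. For each key $x$, sort its values as $v_{(1)}(x)\ge v_{(2)}(x)\ge\cdots$, and set $a_D(x)=\sigma\sum_rw_rv_{(r)}(x)$.
> 2. Independently for each $x$ with $a_D(x)>0$, draw $m_x\sim\mathrm{Poisson}(a_D(x)^2)$. Let $\hat a(x)$ be the sum of $m_x$ independent exponential variables of mean $1/a_D(x)$.
> 3. Return $\hat a$, with zero on all other keys.

For $a_D(x)>0$, the variable $\hat a(x)$ has mean $a_D(x)$ and variance 2. The next lemma gives $\|a_D\|<\infty$, so $\hat a$ almost surely has finite support.

**Lemma 3.8.** If $D$ has $n$ rows, then $\|a_D\|\le\sigma n$ and $\|\mu_D-a_D/(\sigma n)\|\le\sqrt{t/n}$. If $D'$ is obtained from a database $D$ of any size by adding a row $v$, then coordinatewise
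$$0\le a_{D'}-a_D\le\sigma v,\qquad a_{D'}\le(1+\eta)a_D+\sigma\delta^2v .\tag{5}$$

*Proof.* By Cauchy–Schwarz,
$$0\le n\mu_D(x)-\frac{a_D(x)}\sigma\le\sum_{r\le \min\{t,n\}}v_{(r)}(x)\le\Big(t\sum_iv_i(x)^2\Big)^{1/2}.$$
The first inequality gives $\|a_D\|\le\sigma n$. Squaring the whole bound and summing over $x$ gives the second claim.

Let $h(c)=w_1+\dots+w_c$. Then
$$a_D(x)=\sigma\int_0^\infty h\big(\#\{i:v_i(x)>u\}\big)\,du .$$
Adding $v$ raises the count by one exactly when $u<v(x)$. Now (5) follows from $0\le h(c+1)-h(c)\le1$ and $h(c+1)\le\delta^2+(1+\eta)h(c)$. ∎

**Lemma 3.9.** Sample is $(\varepsilon/2,\delta/2)$-private.

*Proof.* Let $\lambda=12L/\varepsilon\ge1$, so that $2\eta=1/(10\lambda)$.

First consider one key, and compare two positive values $\theta$ and $\theta'=(1+\tau)\theta$ of $a_D(x)$, where $|\tau|\le2\eta$. At the outcome $(m_x,\hat a(x))=(m,z)$, the likelihood ratio of $\theta$ to $\theta'$ is
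$$\Lambda=e^{\theta'^2-\theta^2}(\theta/\theta')^{3m}e^{-(\theta-\theta')z}.$$
The Poisson and exponential generating functions give
$$\ln\mathbb E_\theta\Lambda^\lambda=\theta^2\big(2\lambda\tau+\lambda\tau^2+e^G-1\big),\qquad G=-3\lambda\ln(1+\tau)-\ln(1-\lambda\tau).$$
For $|u|\le1/10$ we have $|\ln(1+u)-u|\le u^2$. Hence $|G+2\lambda\tau|\le4\lambda^2\tau^2$ and $|G|\le2.4\lambda|\tau|\le1$. Using $e^G-1\le G+G^2$, we obtain
$$\ln\mathbb E_\theta\Lambda^\lambda\le11\lambda^2\tau^2\theta^2=11\lambda^2(\theta-\theta')^2.\tag{6}$$

Now let $D'$ be obtained from $D$ by adding a row $v$. Call $x$ *bad* if $a_{D'}(x)>(1+2\eta)a_D(x)$. For a bad key, (5) gives $a_D(x)\le\sigma\delta^2v(x)/\eta$, and then
$$a_{D'}(x)\le2\sigma\delta^2v(x)/\eta=10\sqrt L\,\delta^2v(x).$$
So, on either input, some bad key is sampled with probability at most $100L\delta^4\le\delta^2$.

Consider the outcomes on the remaining keys. On each of them, either both values are zero or (6) applies in both directions. Also $\|a_D-a_{D'}\|\le\sigma$. By independence, and Fatou's lemma if there are infinitely many keys, the joint likelihood ratio has $\lambda$-th moment at most $e^{11\lambda^2\sigma^2}\le e^L$. By Markov's inequality, it exceeds $e^{\varepsilon/4}$ with probability at most $e^{L-3L}=\delta^2$.

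Restoring the bad keys, the privacy inequality holds between $D$ and $D'$, in both directions, with parameters $(\varepsilon/4,4\delta^2)$. Replacing a row is a removal followed by an addition. This gives parameters $(\varepsilon/2,10\delta^2)$, and $10\delta^2\le\delta/2$. ∎

#### 3.3.2 The truncation algorithm

> **Algorithm Truncate**
>
> **Input:** A database $D\in B_X^n$, where $|X|\le\aleph_k$.
>
> 1. Run Sample on the database $|D|$ of coordinatewise absolute values. Let $S$ be the support of its output.
> 2. By a fixed rule, choose $W\subseteq S$ with $|W|\le k+1$ and $S\subseteq\Gamma(W)$, as in Lemma 2.2.
> 3. Return $Y=\Gamma(W)$.

*Proof of Theorem 3.7.* On any pair of inputs, $S$ has only countably many possible values. So Steps 2 and 3 are a measurable post-processing, and privacy follows from Lemma 3.9.

Utility follows by a compression argument in the style of [LW86]. Write $a=a_{|D|}$. For a fixed $W\subseteq\Gamma(W)$, independence of the keys gives
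$$\Pr[W\subseteq S\subseteq\Gamma(W)]\le\Big(\prod_{x\in W}a(x)^2\Big)\exp\big(-\|a|_{X\setminus\Gamma(W)}\|^2\big).$$
Summed over all $W$ of size at most $k+1$, the products total at most $(1+\|a\|^2)^{k+1}\le n^{2(k+1)}$. By a union bound, with probability at least $1-\beta$,
$$\|a|_{X\setminus Y}\|^2\le2(k+1)\ln n+\ln(1/\beta).$$
Finally, $|\mu_D|\le\mu_{|D|}$ coordinatewise, so Lemma 3.8 gives
$$\|\mu_D|_{X\setminus Y}\|\le\sqrt{t/n}+\frac{\|a|_{X\setminus Y}\|}{\sigma n}.$$
Substituting the values of $t$ and $\sigma$ proves the theorem. ∎

## 4 Query Release

### 4.1 Definitions

**Definition 4.1.** A release mechanism $M:B_X^n\to\ell_2(X)$ is *$(\alpha,\beta)$-accurate* if, for all $D\in B_X^n$ and $q\in B_X$,
$$\Pr\big[|\langle q,M(D)-\mu_D\rangle|>\alpha\big]\le\beta .$$
Its $p$-th moment error is $\mathrm{err}_p(M)=\sup_{D,q}\big(\mathbb E|\langle q,M(D)-\mu_D\rangle|^p\big)^{1/p}$.

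### 4.2 Lower Bound

**Theorem 4.2.** Let $X$ be infinite. Every $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate release mechanism has
$$\alpha=\Omega\left(\min\left\{1,\ \sqrt{\frac L{\varepsilon n}}+\frac{\sqrt{\min\{k(X),1/\beta\}}}{\varepsilon n\ln n}\right\}\right).$$

**Theorem 4.3.** Let $|X|\ge\aleph_\omega$, and let $M$ be an $(\varepsilon,\delta)$-private release mechanism.

1. If $M$ is $(1/4,1/4)$-accurate, then for every integer $T\ge1$ there are $D$ and $q\in B_X$ such that
$$\Pr\big[|\langle q,M(D)-\mu_D\rangle|>T\big]=\Omega\left(\frac1{n^2T^2}\right).$$
2. For every $p>2$, we have $\mathrm{err}_p(M)>1/8$.

A release mechanism can compensate for sparsity by enlarging the coordinates that it keeps. The next lemma gives a single distribution of queries that detects this, however the weight is divided among those coordinates.

**Lemma 4.4.** For $N\ge K\ge1$, there is a random $q\in\mathbb R^N$ with $\|q\|\le1$ such that every $y\in\mathbb R^N$ with at most $K$ nonzero coordinates satisfies
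$$\Pr_q\left[|\langle q,y\rangle|\ge\frac{\|y\|_1}{6K}\right]\ge\frac K{8N}.$$

*Proof.* Place the numbers $\frac12j^{-2/3}$, for $j\in[N]$, in uniformly random order, and give them independent random signs. Since $\sum_jj^{-4/3}\le4$, the resulting vector $q$ has norm at most 1.

Let $y_1^*\ge y_2^*\ge\cdots$ be the absolute values of the coordinates of $y$. Since $\sum_{r\le K}r^{-2/3}\le3K^{1/3}$, some $r\le K$ satisfies
$$y_r^*\ge\frac{\|y\|_1\,r^{-2/3}}{3K^{1/3}} .$$
Let $l=\lfloor K/r\rfloor$, so that $K/2\le rl\le K$. One of the $l$ largest magnitudes in $q$ lands on one of the $r$ largest magnitudes in $y$ with probability at least
$$1-(1-r/N)^l\ge\frac{rl}{2N}\ge\frac K{4N}.$$
The corresponding term of $\langle q,y\rangle$ has magnitude at least $\frac12l^{-2/3}y_r^*\ge\|y\|_1/(6K)$. Its sign is independent of the other terms. So with probability at least $1/2$, the whole sum has at least that magnitude. ∎

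**Lemma 4.5.** Assume the hypotheses of Lemma 3.6, with $N=(72KT)^2$ for an integer $T\ge1$. If $M$ is $(1/4,1/4)$-accurate, then some $D$ and $q\in B_X$ satisfy
$$\Pr\big[|\langle q,M(D)-\mu_D\rangle|>T\big]\ge\frac1{10^5KT^2}.$$

*Proof.* Draw $D$ as in Lemma 3.6, and let $y=M(D)|_J$. With probability at least $1/2$, events (a) and (b) occur and $q_J$ is answered to within $1/4$. Then $y$ has fewer than $K$ nonzero coordinates, and $\|y\|_1\ge\sqrt N/4=18KT$.

Draw $q$, supported on $J$, independently from Lemma 4.4. With overall probability at least $K/(16N)\ge1/(10^5KT^2)$, we have $|\langle q,y\rangle|\ge3T$. Since $|\langle q,\mu_D\rangle|\le1$, the error then exceeds $T$. Averaging gives a fixed pair $D,q$. ∎

*Proof of Theorem 4.2.* We follow the first two steps of the proof of Theorem 3.2, with the same notation.

In Step 1, suppose $\alpha<\alpha_0$. On input $z$, compute $y=M(D_z)$ and return the largest $j\in\mathbb N$ such that
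$$\sum_{x\in\mathbb N,\ x\ge j}y(x)^2>\alpha_0^2 ,$$
or 0 if there is no such $j$. This is well defined because $y\in\ell_2(X)$. For increasing $z$, the query $\mu_{D_z}/\|\mu_{D_z}\|$ is supported on keys $x\ge z_1$ and has true answer at least $2\alpha_0$. With probability at least $3/4$ its released answer exceeds $\alpha_0$, and then Cauchy–Schwarz gives $j\ge z_1$. This contradicts Lemma 3.3, so $\alpha\ge\alpha_0$.

In Step 2, use $r=\min\{k(X),1/\beta,n^4\}$, make the same reductions, and define $n',K,N,s$ as before. Padding with zero rows and multiplying the output by $n/n'$ gives a $(1/4,\beta)$-accurate mechanism on $n'$ rows. If the first condition in (1) held for $n'$, then Lemma 4.5 with $T=1$ would give failure probability at least $1/(10^5K)\ge2/r>\beta$. So that condition fails, and (3) follows as before. ∎

*Proof of Theorem 4.3.* For item 1, apply Lemma 4.5 with the singleton design and $K=(2400n)^2$. This is allowed for every $T$, because $|X|\ge\aleph_N$ for every finite $N$.

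For item 2, suppose $\mathrm{err}_p(M)\le1/8$. By Markov's inequality, $M$ is $(1/4,1/4)$-accurate. Item 1 then gives $\mathrm{err}_p(M)^p=\Omega(T^{p-2}/n^2)$ for every $T$, a contradiction. ∎

### 4.3 Upper Bound

**Theorem 4.6.**

1. If $|X|\le\aleph_k$ with $k$ finite, there is an $(\varepsilon,\delta)$-private release mechanism that, for all $\beta\le1/4$ simultaneously, is $(\alpha,\beta)$-accurate with
$$\alpha=O\left(\frac L{\sqrt{\varepsilon n}}+\frac{\sqrt{L\,\big((k+1)\ln n+\ln(1/\beta)\big)}}{\varepsilon n}\right).$$
For $p\ge2$, its $p$-th moment error obeys the same bound with $p$ in place of $\ln(1/\beta)$.

2. For every $X$, there is an $(\varepsilon,\delta)$-private release mechanism that, for all $\beta\le1/4$ simultaneously, is $(\alpha,\beta)$-accurate with
$$\alpha=O\left(\frac L{\sqrt{\varepsilon n}}+\frac{\sqrt{L/\beta}}{\varepsilon n}\right).$$
Its second moment error obeys this bound with $\beta=1/4$.

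Both mechanisms output finitely supported vectors.

*Proof.* For item 1, obtain $Y$ from Truncate. Publish $\mu_D|_Y$ plus independent Gaussian noise of standard deviation $8\sqrt L/(\varepsilon n)$ on each key of $Y$. For fixed $Y$ the sensitivity is at most $2/n$, so this step is $(\varepsilon/2,\delta/2)$-private. Composition gives the privacy claim.

Given $Y$, the error on a query is the sum of a term of magnitude at most $\|\mu_D|_{X\setminus Y}\|$ and a centered Gaussian of standard deviation at most $8\sqrt L/(\varepsilon n)$. Theorem 3.7 and the Gaussian tail bound give the accuracy claim. Integrating the tail gives the moment bound.

For item 2, split each row into its positive and negative parts. This gives a nonnegative row of the same norm on $X\times\{+,-\}$. Run Sample and publish
$$y(x)=\frac{\hat a(x,+)-\hat a(x,-)}{\sigma n}.$$
Privacy follows from Lemma 3.9. By Lemma 3.8, the bias on any query is at most $\sqrt{2t/n}$. The coordinates of $\hat a$ are independent with variance at most 2, so the answer has variance at most $4/(\sigma n)^2$. This bounds the second moment, and Chebyshev's inequality gives the accuracy claim. ∎

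Theorems 4.2 and 4.6, together with the zero mechanism, prove Theorem 1.2. Theorems 4.3 and 4.6 prove Theorem 1.3. Theorems 3.2 and 3.7, together with the output $Y=\emptyset$, prove Theorem 1.5.

## 5 Real-Valued Keys

**Corollary 5.1.** Let $\varepsilon=1$ and $\delta=1/(2400n^2)$. The following are equivalent:

1. $2^{\aleph_0}<\aleph_\omega$.
2. For some $n\ge2$, a private mechanism solves the truncation problem on $\mathbb R$ with $(1/4,1/4)$-accuracy.
3. For some $n\ge2$, a private release mechanism on $\ell_2(\mathbb R)$ has fourth moment error at most $1/8$.

*Proof.* Under statement 1, $k(\mathbb R)$ is finite, and the bounds of Theorems 3.7 and 4.6(1) tend to 0 as $n\to\infty$. Otherwise Theorem 3.2 refutes statement 2, and Theorem 4.3 refutes statement 3. ∎

If ZFC is consistent, then so are ZFC with $2^{\aleph_0}=\aleph_1$ and ZFC with $2^{\aleph_0}=\aleph_{\omega+1}$, by work of Gödel, Cohen and Solovay (see [Jec03]). This proves Theorem 1.4.

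**Remark 5.2.** Cardinality enters Lemma 3.6 only through property (2). With the singleton design, that property holds for any $N$ keys if the mechanism publishes only keys present in its input. So for such unknown-domain mechanisms, Theorem 4.3 holds on every infinite $X$, including $\mathbb N$. The light tails in Theorem 4.6(1) depend on also publishing noise on keys that nobody holds.

### 5.1 Informal Discussion and Open Questions

For $X=\mathbb N$ our mechanisms are explicit. For uncountable $X$, Truncate uses well-orderings of the keys, so its guarantee is an existence statement.

The dependence on $k$ in Theorem 4.2 needs the answers to come from one vector. Suppose that a data structure may answer queries nonlinearly. It can then store $O(\log(1/\beta))$ runs of the mechanism in Theorem 4.6(2), splitting the privacy budget among them, and return the median answer. This has error $\tilde O(1/\sqrt{\varepsilon n})$ for every $X$. We do not know whether a natural prediction task with unrestricted hypotheses can depend on cardinality in the way that release and truncation do.

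Our upper and lower bounds differ by a factor of $\sqrt{\ln(1/\delta)}$ in the first term and by polylogarithmic factors in the second. Closing these gaps remains open.
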